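\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BO}{\mathcal{O}}
\newcommand{\cp}{\operatorname{cap}}

\title{Beyond CLEX: How Much Bandwidth\\ Do Short Routes Cost?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CLEX architecture of Lenzen and Wattenhofer offers a constant fraction of
its total bandwidth to arbitrary point-to-point traffic, on routes whose
physical length is proportional to the diameter of the machine. We determine how
much shorter these routes can be made. Consider $n$ nodes on a cubic grid of
unit spacing, joined by fixed links of freely chosen capacities. Traffic may be
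split among paths, but between nodes at distance $r$ it may travel at most
$r+g(r)$, where $g\geq 1$ is any nondecreasing function. Let $I$ be the number
of iterations of $r\mapsto r+g(r)$ needed to get from $0$ to $n^{1/3}$. We prove
that, for every degree bound $\Delta$ between a large constant and $n$, the best
fraction of the bandwidth that can be guaranteed to all traffic patterns is
$\Theta(1/(I+\log_\Delta n))$. The limit applies to centralized routing and is
attained by oblivious routing with $\BO(\log_\Delta n)$ hops. In particular, a
constant fraction requires stretch $n^{\Omega(1)}$, and this remains true for
every three-dimensional layout of polynomial aspect ratio. For the grid with
unrestricted degrees and stretch $n^{\gamma/3}$, where $\gamma>0$ is fixed and
$1/\gamma$ is not an integer, the best fraction tends to exactly
$1/(2\lceil 1/\gamma\rceil)$.
\end{abstract}

\section{Introduction \& Related Work}

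For more than forty years, the standard protection against unfavorable
communication patterns has been Valiant's trick of sending each message through
a random intermediate node~\cite{valiant82}. In terms of bandwidth, its price is
well understood. On a complete graph it makes half of the installed capacity
available to any pattern, and Keslassy et al.~\cite{keslassy05} showed that no
fixed interconnect does asymptotically better. In a large machine, however,
messages also spend a substantial time on the cables~\cite{fujiwara14}. Lenzen
and Wattenhofer~\cite{clex} therefore proposed to charge a route both for its
hops and for its physical length. Their CLEX architecture arranges $n$ nodes of
degree $n^{\varepsilon}$ in a cube of side length $N=n^{1/3}$. It serves
arbitrary point-to-point traffic at a constant fraction of the total bandwidth,
on routes of length $\BO(N)$.

This is the right order of magnitude for a message between opposite corners. But
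why should a message to the next rack be allowed to cross the whole machine?
There are two natural ways to ask for more. First, a message between nodes at
distance $r$ should travel $\BO(r)$, i.e., routes should have constant
\emph{stretch}. Second, long routes should be almost straight, of length
$r+o(N)$. The second wish is encouraged by the $(1+o(1))$-optimal delays that
are reported in~\cite{clex} for all-to-all communication. In both cases, one
would like to keep a constant fraction of the bandwidth.

Earlier work does not tell us whether this is possible. The conflict between
short routes and balanced load has been studied for \emph{given} networks.
Towles et al.~\cite{towles03} explore it on tori by linear programming, Gao and
Zhang~\cite{gao09} bound it in growth-restricted graphs, and Busch et
al.~\cite{busch08} route on meshes of fixed dimension with constant stretch and
congestion within a logarithmic factor of the best possible on that mesh. An
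architect, in contrast, is free to lay any cable. The theory of Euclidean
spanners~\cite{le19,bhore22} grants this freedom, but it counts edges and their
lengths and disregards how much traffic they have to carry.

In this paper, we show that neither wish can be fulfilled, and we determine the
entire tradeoff up to a constant factor. Suppose that the nodes form a cubic
grid, links and their capacities are fixed in advance, and traffic may be split
among paths. Allow a detour of $g(r)$ between nodes at distance $r$, for an
arbitrary nondecreasing function $g\geq 1$. Let $I_g(N)$ count how often
$r\mapsto r+g(r)$ must be applied to get from $0$ to $N$. For node degrees of at
most $\Delta$, where $\Delta$ lies between a sufficiently large constant and
$n$, the bandwidth that has to be installed per unit of guaranteed throughput is
\begin{equation*}
\Theta\bigl(I_g(N)+\log_\Delta n\bigr).
\end{equation*}
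The second term is the familiar cost of forwarding. The first is the cost of
short routes, and no increase in degree reduces it. It is of order
$\log n/\log t$ for stretch $t\in[2,N]$ and of order $N/\beta$ for an additive
detour $\beta\in[1,N]$. To force it, it suffices to let all nodes send by the
same offset, even if the routing algorithm knows the offset in advance. The
matching network routes obliviously in $\BO(\log_\Delta n)$ hops.\footnote{The
constants in this construction are absolute, but very large. We present it to
establish the tradeoff and not as a design to be built.}

Thus, the advantage of high degrees depends on which delays one is willing to
accept. At any constant stretch $t\geq2$, a bandwidth of $\Theta(\log n)$ is
necessary and sufficient, whether degrees are bounded by a large constant or not
at all. On the other hand, there is some room for improving on CLEX. At degree
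$n^{\varepsilon}$, a constant fraction of the bandwidth is compatible with
detours of $\min\{n^{\varepsilon}r,\varepsilon N\}$, for any constant
$\varepsilon>0$.

We add two results on stretch. The lower bound of $\Omega(\log n/\log t)$ holds
for every arrangement of the nodes in space in which the largest and the
smallest distance differ by a factor polynomial in $n$. Moreover, on the grid
with unrestricted degrees, we obtain the leading constant for large stretch. If
$t$ is much larger than $N^{1/k}$ and much smaller than $N^{1/(k-1)}$, for a
fixed integer $k\geq2$, the optimal bandwidth tends to $2k$. Valiant's factor of
$2$ is the first step of this staircase: any stretch of $o(N)$ already costs
$4-o(1)$.

Several of our tools have been used before. That a nearly shortest path consists
mostly of nearly parallel edges underlies lower bounds of Aldous and
Kendall~\cite{aldous08} and of Bhore and T\'oth~\cite{bhore22}. Bose et
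al.~\cite{bose13} obtain an iterated function by charging different scales to
different edges, in a lower bound for spanners that tolerate node failures. Our
lower bound on the grid treats directions and scales in a single weighting of
link capacities. In our network, messages ascend and descend a hierarchy as in a
fat tree~\cite{leiserson85}, visiting random representatives of growing regions
as in~\cite{maggs97,busch08}. The regions are thin tubes whose directions are
refined as they get longer, which is reminiscent of directional multilevel
methods in numerical analysis~\cite{engquist07}. Finally, the idea of confining
Valiant's trick to a neighborhood, on which the upper bound of $2k$ is based,
appears in~\cite{clex} itself.

\section{Limits of Point-to-Point Communication}\label{sec:lower}
This section contains the general lower bounds. After fixing the model, we treat
nodes on a grid and arbitrary detour bounds. We then show that rearranging the
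nodes does not make small stretch cheap.

\subsection{Model and Problem Formulation}
Unless stated otherwise, the node set is $V=\{0,\ldots,N-1\}^3$, where $N\geq2$
and $n=N^3$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the
maximum norm; $\log$ has base $2$.

A \emph{network} assigns a capacity $c(e)\geq0$ to each ordered pair $e=(a,b)$
of distinct nodes. If $c(e)>0$, then $e$ is a \emph{link}, with displacement
$\vec e:=b-a$ and length $|e|:=|b-a|$.\footnote{As in~\cite{clex}, cables are
straight and occupy no space. Longer cables would only make routes longer, so
the lower bounds apply to them as well.} The \emph{degree} of a node is the
number of nodes to or from which it has a link. The network has \emph{bandwidth}
at most $B$ if, at each node, the outgoing capacities sum to at most $B$ and so
do the incoming ones. Our lower bounds hold even for the \emph{average
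bandwidth} $\bar B:=\sum_e c(e)/n$.

A \emph{traffic pattern} specifies a rate $D(u,v)\geq0$ for all $u\neq v$, such
that each node sends at total rate at most $1$ and receives at total rate at
most $1$. A network \emph{serves} the pattern if each $D(u,v)$ can be split
among paths from $u$ to $v$, called \emph{routes}, such that no link $e$ carries
more than $c(e)$. A network of bandwidth $B$ that serves all patterns thus
guarantees each node a fraction $1/B$ of that bandwidth. Routing is
\emph{oblivious} if the proportions in which $D(u,v)$ is split depend on $u$ and
$v$ only.

\begin{problem}[Bounded Detours]\label{prob:main}
Let $g:[0,\infty)\to[1,\infty)$ be nondecreasing; it may depend on $n$. Find a
network of maximum degree at most $\Delta$ and of small bandwidth that serves
every traffic pattern \emph{with detour $g$}, i.e., such that all routes from
$u$ to $v$ have length at most $|u-v|+g(|u-v|)$. We denote the infimum of the
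feasible bandwidths by $B(g,\Delta)$.
\end{problem}

We speak of \emph{stretch} $t$ if all routes from $u$ to $v$ have length at most
$t|u-v|$. On the grid and for $t\geq2$, this is the case
$g(r)=\max\{1,(t-1)r\}$.

\begin{definition}[Iteration Count]
For a positive nondecreasing function $g$, define its \emph{iterates} by
$r_0:=0$ and $r_{k+1}:=r_k+g(r_k)$. For $x>0$, set
$I_g(x):=\min\{k\,|\,r_k\geq x\}$, which is also the number of iterates in
$[0,x)$.
\end{definition}

\begin{lemma}\label{lem:scale}
For each integer $M\geq1$, we have $I_g(Mx)\leq M I_g(x)$ and
$I_{g/M}(x)\leq M I_g(x)$.
\end{lemma}
\begin{IEEEproof}
The increments $r_{k+1}-r_k$ are nondecreasing, so $r_{Mk}\geq Mr_k$. For the
second claim, note that $M$ iterations for $g/M$, started at a value of at least
$r_k$, add at least $g(r_k)$. By induction, iterate $Mk$ of $g/M$ is at least
$r_k$.
\end{IEEEproof}

\subsection{Grid Layout}
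The \emph{shift} by $z\in\Z^3\setminus\{0\}$ is the pattern in which $u$ sends
at rate $1$ to $u+z$ whenever both are in $V$. A link is of little use to a
shift if it is much shorter than $z$. It is forbidden if it is longer than
$|z|+g(|z|)$, and it is expensive if it points in the wrong direction.
Intuitively, for $g(r)<r$ there are about $r/g(r)$ directions that have to be
provided for separately at distance $r$. If $g$ varies slowly, this is also
about the number of iterations it takes to double $r$.

\begin{theorem}\label{thm:lower}
A network of arbitrary degree that serves every shift with detour $g$ satisfies
$\bar B\geq I_g(N)/480$.
\end{theorem}
\begin{IEEEproof}
Call $k$ \emph{relevant} if $8\leq r_k<N/2$. For relevant $k$, define
\begin{equation*}
\psi_k(e):=\Bigl(1-\frac{r_k}{r_{k+1}}\Bigr)\min\Bigl\{1,\frac{|e|}{r_k}\Bigr\}
\end{equation*}
if $|e|\leq r_{k+1}$, and $\psi_k(e):=0$ otherwise. We first show that
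\begin{equation}\label{eq:scale}
\sum_e c(e)\psi_k(e)\geq \frac{n}{112}.
\end{equation}
Abbreviate $r:=r_k$, $R:=r_{k+1}$, and $\alpha:=1-r/R=g(r)/R$. Let $\omega$ be a
unit vector and $z$ a lattice point closest to $(r-1)\omega$. Then $|z|\leq r$
and $\langle z,\omega\rangle\geq r-2\geq 3r/4$. Hence each route $P$ of the
shift by $z$ has length between $3r/4$ and $R$. As $g\geq1$,
\begin{equation}\label{eq:slack}
\sum_{e\in P}\bigl(|e|-\langle\vec e,\omega\rangle\bigr)
\leq R-(r-2)\leq 3g(r)=3\alpha R,
\end{equation}
and all terms of the sum are nonnegative.

Call $e$ \emph{aligned} if $|e|-\langle\vec e,\omega\rangle\leq14\alpha|e|$. If
$\alpha\geq1/7$, all links are aligned. Otherwise $R<7r/6$, and
by~\eqref{eq:slack} the links of $P$ that are not aligned have total length at
most $3R/14<r/4$. In both cases, the aligned links of $P$ have total length at
least $r/2$, so their values $\min\{1,|e|/r\}$ sum to at least $1/2$. Since
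$|z|<N/2$, the shift has at least $n/8$ senders. It follows that
\begin{equation*}
\sum_{e\text{ aligned},\;|e|\leq R}c(e)\min\{1,|e|/r\}\geq\frac{n}{16}.
\end{equation*}
This holds for every $\omega$. If $\omega$ is uniform on the unit sphere in
$\R^3$, then $\langle\vec e,\omega\rangle/|e|$ is uniform on $[-1,1]$ by
Archimedes' theorem. Thus each link is aligned with probability at most
$7\alpha$, and taking expectations yields~\eqref{eq:scale}.

Next, fix a link $e$, and let $j$ satisfy $r_j<|e|\leq r_{j+1}$. For relevant
$k$, the weight $\psi_k(e)$ is $0$ if $k<j$, at most $1$ if $k=j$, and equal to
$|e|(1/r_k-1/r_{k+1})$ if $k>j$. The last terms telescope, giving
\begin{equation*}
\sum_{k\text{ relevant}}\psi_k(e)\leq1+\frac{|e|}{r_{j+1}}\leq2.
\end{equation*}
At most $8$ iterates are smaller than $8$, so by Lemma~\ref{lem:scale} at least
$I_g(N/2)-8\geq I_g(N)/2-8$ indices are relevant. Summing~\eqref{eq:scale} over
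them, we obtain $I_g(N)\leq448\bar B+16$. Finally, the shift by $(1,0,0)$ has at
least $n/2$ senders. Therefore $\bar B\geq1/2$ and $I_g(N)\leq480\bar B$.
\end{IEEEproof}

It does not help to bound average delays only. Suppose that for each $z$, the
routes of the shift by $z$ have \emph{average} length at most $|z|+g(|z|)$. By
Markov's inequality, half of the traffic has detour at most $2g$. The proof uses
only the total amount of such traffic, so it gives
$\bar B\geq I_{2g}(N)/960\geq I_g(N)/1920$.

Bounded degrees impose a second, well-known restriction. For $\Delta\geq2$, at
most $n/2$ nodes are fewer than $\log_\Delta(n/4)$ hops away from any given
node. Serving the uniform pattern $D\equiv1/n$ thus requires
\begin{equation}\label{eq:moore}
\bar B\geq\tfrac12\log_\Delta(n/4).
\end{equation}

\subsection{Arbitrary Layouts}
Real machines consist of boards, racks, and aisles, so one might suspect that
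the regularity of the grid is to blame. As far as stretch is concerned, it is
not.

\begin{theorem}\label{thm:layout}
Let $V\subset\R^3$ be any set of $n\geq2$ nodes whose pairwise distances lie in
$[1,2^\Lambda)$, for an integer $\Lambda$. A network on $V$ that serves every
traffic pattern with stretch $t\geq1$ satisfies
\begin{equation*}
\bar B\geq\frac{\ln n}{2(4+\log t)\ln(128\Lambda/\ln n)}.
\end{equation*}
In particular, $\bar B\in\Omega(\log n/\log(2t))$ if $\Lambda\in\BO(\log n)$.
\end{theorem}
\begin{IEEEproof}
A pair of nodes has \emph{class} $j\in\{0,\ldots,\Lambda-1\}$ if its distance is
in $[2^j,2^{j+1})$. For each $j$, pick a maximal matching among the pairs of
class $j$, and let $X_j$ be the set of matched nodes. Give a link $e$ the weight
$\min\{1,|e|/2^j\}$ if $|e|<t2^{j+1}$, and weight $0$ otherwise. When matched
nodes send to each other at rate $1$, each route has weight at least $1$. The
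weighted capacities therefore sum to at least $|X_j|$.

For a fixed link $e$, the weights for all $j$ with $2^j\geq|e|$ sum to at most
$2$, and at most $2+\log t$ other weights are nonzero. With
$J(u):=\{j\,|\,u\in X_j\}$, we get
\begin{equation*}
(4+\log t)\bar B\geq\frac1n\sum_j|X_j|=\frac1n\sum_{u\in V}|J(u)|=:\bar k.
\end{equation*}

To bound $\bar k$, observe that a point set in which at most $k$ classes occur
has at most $64^k$ points. This is clear for $k=0$. If $j$ is the largest class
that occurs, the set fits into a cube of side $2^{j+1}$. Cut it into $64$ cubes
of side $2^{j-1}$. They have diameter less than $2^j$, so class $j$ occurs in
none of them, and the observation follows by induction.

If $J(u)=J(v)=J$ for distinct $u,v$, the class of $\{u,v\}$ belongs to $J$,
because the matchings are maximal. Hence at most $64^{|J|}$ nodes share the set
$J$. Put $x:=\ln n/(128\Lambda)$, which is less than $1$ as $n\leq64^\Lambda$.
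By convexity,
\begin{equation*}
nx^{\bar k}\leq\sum_{u\in V}x^{|J(u)|}\leq\sum_J(64x)^{|J|}
=(1+64x)^\Lambda\leq\sqrt n.
\end{equation*}
Thus $\bar k\geq\ln n/(2\ln(1/x))$, as required.
\end{IEEEproof}

\section{Topology and Routing Algorithm}\label{sec:upper}
We return to the grid and construct a network that matches
Theorem~\ref{thm:lower} and~\eqref{eq:moore} simultaneously. We first select the
regions through which a message is to pass. Next, we connect these regions as if
each were a single large switch. Finally, we distribute each switch over many
nodes, which keeps both degrees and bandwidths small.

\subsection{Tubes}
Set $\mu:=2^{14}$ and $L:=(4\mu)^3$, and let $K\geq4$ be a power of two that we
will choose depending on $\Delta$. Constants hidden in the $\BO$-notation do not
depend on $g$, $K$, or $N$.

Each pair $(u,v)$ with $\|v-u\|<9L$ gets a direct link of capacity $1$, adding
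$\BO(1)$ to degrees and bandwidths. We divide the other pairs into six groups,
according to a coordinate in which $v-u$ has largest absolute value and the sign
of this coordinate. We build one network for each nonempty group and superimpose
them. By symmetry, it suffices to consider pairs with
\begin{equation*}
v-u=m\cdot(1,\sigma),\qquad m\geq9L,\quad\sigma\in[-1,1]^2.
\end{equation*}
Accordingly, we write lattice points as $(x,y)\in\Z\times\Z^2$. Vectors are
rounded coordinatewise.

\begin{definition}[Shapes and Tubes]
A \emph{shape} is a pair $\tau=(\ell,w)$ of powers of two with $\ell\geq L$ and
$\ell^{1/3}\leq w\leq\ell$. Its \emph{cost} is $\kappa(\tau):=(\ell/w)^2$. Its
\emph{slopes} are the at most $9\kappa(\tau)$ elements of
$(w/\ell)\Z^2\cap[-1,1]^2$. The \emph{tube} of shape $\tau$, slope $s$, and
position $(a,b)\in\Z\times\Z^2$ consists of the lattice points $(x,y)$ with
\begin{equation*}
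\lfloor x/\ell\rfloor=a\quad\text{and}\quad\lfloor(y-xs)/w\rfloor=b.
\end{equation*}
\end{definition}

Each tube has exactly $\ell w^2$ points, and the tubes of a given shape and
slope partition $\Z^3$. Passing through a tube will cause a detour of about
$w^2/\ell$, while providing tubes of all slopes will take a bandwidth of about
$\kappa(\tau)$. The following lemma balances these quantities.

\begin{lemma}\label{lem:shapes}
Each pair can be assigned a sequence of shapes $\tau_i=(\ell_i,w_i)$,
$i\in\{1,\ldots,h\}$, such that
\begin{enumerate}
\item[(a)] $\ell_1\leq2L$, $\ell_h\leq N$, and $h\leq2+\log_KN$;
\item[(b)] $4\ell_i\leq\ell_{i+1}\leq4K\ell_i$, $w_i\leq w_{i+1}$, and
$\kappa(\tau_i)\leq\kappa(\tau_{i+1})$ for $i<h$;
\item[(c)] $m<18\ell_h$, and if $m<9\ell_h$, then $w_h=\ell_h$;
\item[(d)] $\sum_i w_i^2/\ell_i\leq g(m)/300$.
\end{enumerate}
Moreover, calling $\tau_h$ a \emph{top shape} and each $(\tau_i,\tau_{i+1})$ a
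\emph{step},
\begin{equation*}
W:=\sum_{\tau\text{ top}}\kappa(\tau)+\!\!\sum_{(\tau,\tau')\text{ step}}\!\!
\kappa(\tau')\in\BO(I_g(N)+\log_KN).
\end{equation*}
Here each top shape and each step is counted once, no matter how many pairs use
it.
\end{lemma}
\begin{IEEEproof}
We begin with the top shape $(\ell,w)$. Let $\tilde g:=g/\mu$; in this proof,
iterates are those of $\tilde g$. Let $\nu$ be the power of two with
$9\nu\leq m<18\nu$, so that $L\leq\nu\leq N$. For $0<a\leq\nu$, the first
iterate that is at least $a$ lies in $[a,a+\tilde g(\nu))$.

If $\tilde g(\nu)\leq\nu/2$, let $\ell:=\nu$, and let $w$ be the largest power
of two with $w^2\leq\nu\tilde g(\nu)$. This is a shape, since
$w^2>\nu\tilde g(\nu)/4\geq\nu/(4\mu)\geq\nu^{2/3}$. Its cost is at most
$4\nu/\tilde g(\nu)$, whereas $[\nu/2,\nu)$ contains at least
$\lfloor\nu/(2\tilde g(\nu))\rfloor\geq\nu/(4\tilde g(\nu))$ iterates. These
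intervals are disjoint for different $\nu$. Hence all top shapes of this kind
together cost at most $16I_{\tilde g}(N)$.

If $\tilde g(\nu)>\nu/2$, let $\rho$ be the first iterate that is at least
$\nu$, and let $\ell=w$ be the largest power of two not exceeding
$\min\{\rho,N\}$. Then $\nu\leq\ell\leq\nu+\tilde g(\nu)\leq3\tilde g(\nu)$.
There are at most $I_{\tilde g}(N)$ possible values of $\rho$, and each yields a
shape of cost $1$.

In both cases (c) holds, $\ell\leq N$, and $w^2/\ell\leq3g(m)/\mu$. By
Lemma~\ref{lem:scale}, the total cost of the top shapes is at most
$17\mu I_g(N)$.

The rest of the sequence depends on the top shape only. Its lengths are all
numbers $L,LK,LK^2,\ldots$ that are at most $\ell/4$, followed by $\ell$. The
width $w_i$ is $F(\ell_i)$ rounded up to a power of two, where
\begin{equation*}
F(\lambda):=\min\Bigl\{\lambda,\;
\max\bigl\{\lambda^{1/3},\,w\cdot(\lambda/\ell)^{2/3}\bigr\}\Bigr\}.
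\end{equation*}
These are shapes, and $F(\ell)=w$. The function $F$ is nondecreasing and
$F(\lambda)/\lambda$ is nonincreasing. Rounding preserves both properties,
because the lengths are powers of two. This gives (a) and (b). As lengths grow
by factors of at least $4$,
\begin{align*}
\sum_i\frac{w_i^2}{\ell_i}
&\leq4\sum_i\Bigl(\ell_i^{-1/3}
+\frac{w^2}{\ell}\Bigl(\frac{\ell_i}{\ell}\Bigr)^{1/3}\Bigr)\\
&\leq12\Bigl(\frac1{4\mu}+\frac{3g(m)}{\mu}\Bigr)
\leq\frac{39g(m)}{\mu}\leq\frac{g(m)}{300},
\end{align*}
which is (d).

It remains to bound the cost of the steps. If $i=h$ or $w_i<\ell_i$, then
$w_i\geq w\cdot(\ell_i/\ell)^{2/3}$ and thus
$\kappa(\tau_i)\leq\kappa(\tau_h)(\ell_i/\ell)^{2/3}$. For each top shape, the
steps that end in such a $\tau_i$ cost at most $2\kappa(\tau_h)$ in total.
By~(b), any other step leads from $(LK^{j-1},LK^{j-1})$ to $(LK^j,LK^j)$ for
some $j\geq1$. Over all sequences, there are at most $\log_KN$ different steps
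of this form, each of cost $1$. We conclude that
$W\leq51\mu I_g(N)+\log_KN$.
\end{IEEEproof}

\subsection{Interconnection Network}

\begin{definition}[Hub Network]
Each tube $T$ gives rise to two \emph{hubs} $T^+$ and $T^-$. If $T$ has position
$(a,b)$, the \emph{site} of $T^{\pm}$ is the tube of the same shape and slope at
position $(a\pm3,b)$. Each node $u$ is also a hub, with site $\{u\}$. We write
$|A|$ for the number of points in the site of hub $A$, and $p\in A$ if $p$ is
one of them.

For a pair $(u,v)$, let $s_i$ be $\sigma$ rounded down to a multiple of
$w_i/\ell_i$. Let $T_i$ and $U_i$ be the tubes of shape $\tau_i$ and slope $s_i$
that contain $u$ and $v$, respectively. The \emph{hub route} of the pair is
\begin{equation*}
u,\;T_1^+,\ldots,T_h^+,\;U_h^-,\ldots,U_1^-,\;v.
\end{equation*}
The \emph{hub network} consists of all hubs on these routes. It has an
\emph{arc} of capacity $\min\{|A|,|A'|\}$ from $A$ to $A'$ if $A'$ directly
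follows $A$ on some hub route. We denote the total capacity of the arcs incident
to $A$ by $\cp(A)$.
\end{definition}

No traffic pattern overloads an arc. Indeed, an arc leaving $T^+$ has capacity
$|T|$ and carries only traffic sent from $T$. An arc entering $U^-$ has capacity
$|U|$ and carries only traffic destined for $U$. The remaining arcs have
capacity $1$ and carry the traffic of a single sender or a single receiver.

\begin{lemma}\label{lem:length}
Choose any point in the site of each hub on the hub route of $(u,v)$. The
polygonal path through these points has length at most $|u-v|+g(|u-v|)$.
\end{lemma}
\begin{IEEEproof}
Let $\omega:=(v-u)/|v-u|$, and call $|z|-\langle z,\omega\rangle$ the
\emph{waste} of a segment with displacement $z$. The wastes of all segments sum
to the length of the path minus $|u-v|$. Write $z=\xi\cdot(1,\sigma)+(0,\eta)$.
For any vectors $X\neq0$ and $Y$, concavity of the square root gives
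\begin{equation*}
|X+Y|\leq|X|+\frac{\langle X,Y\rangle}{|X|}+\frac{|Y|^2}{2|X|}.
\end{equation*}
Taking $X=\xi\cdot(1,\sigma)$ and $Y=(0,\eta)$, we see that the waste is at most
$|\eta|^2/(2\xi)\leq\|\eta\|^2/\xi$ if $\xi>0$.

Let $u=(x_u,y_u)$ and $v=(x_v,y_v)$. A point $(x,y)\in T_i^+$ satisfies
$2\ell_i<x-x_u<4\ell_i$ and $\|y-y_u-(x-x_u)s_i\|<w_i$. Since
$\|\sigma-s_i\|<w_i/\ell_i$, it follows that
\begin{equation*}
\|y-y_u-(x-x_u)\sigma\|\leq5w_i.
\end{equation*}
The left-hand side is unchanged if $u$ is replaced by $v$. Hence the same bound
holds for $(x,y)\in U_i^-$, where $2\ell_i<x_v-x<4\ell_i$.

By Lemma~\ref{lem:shapes}(b), the segment entering $T_i^+$ and the segment
leaving $U_i^-$ both have $\xi\geq\ell_i$ and $\|\eta\|\leq10w_i$. Each wastes
at most $100w_i^2/\ell_i$. The segment from $T_h^+$ to $U_h^-$ has
$\xi>m-8\ell_h$ and $\|\eta\|\leq10w_h$. If $\xi\geq\ell_h$, it wastes at most
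$100w_h^2/\ell_h$. Otherwise $m<9\ell_h$, so $w_h=\ell_h$ by~(c), and
$|\xi|\leq8\ell_h$. Then the segment has length at most
$(8\sqrt3+10\sqrt2)\ell_h<30\ell_h$ and wastes less than
$60\ell_h=60w_h^2/\ell_h$. By~(d), the total waste is at most
$300\sum_iw_i^2/\ell_i\leq g(m)\leq g(|u-v|)$.
\end{IEEEproof}

We are therefore free to place a hub anywhere in its site. The next lemma shows
that there is enough room for all of them.

\begin{lemma}\label{lem:count}
Each hub is incident to $\BO(K^4)$ arcs, and the sizes of adjacent hubs differ
by a factor of $\BO(K^3)$. For each $p\in\Z^3$,
\begin{equation*}
\sum_{A\ni p}\frac1{|A|}\in\BO(1)\quad\text{and}\quad
\sum_{A\ni p}\frac{\cp(A)}{|A|}\in\BO(W).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
The point $p$ lies in at most $18\kappa(\tau)$ hubs of shape $\tau=(\ell,w)$.
They contribute at most $18\ell/w^4$ to the first sum. Adding this over all
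powers of two $w\geq\ell^{1/3}$ gives $\BO(\ell^{-1/3})$, and adding over all
powers of two $\ell$ gives $\BO(1)$. A node hub contributes at most $1$. For the
other claims, we distinguish three kinds of arcs.

\emph{Arcs belonging to a step $(\tau,\tau')$.} Let $\tau=(\ell,w)$ and
$\tau'=(\ell',w')$. Such an arc joins hubs of equal sign that belong to
intersecting tubes $T$ and $T'$ of these shapes, and it has capacity $|T|$. Let
$s$ and $s'$ be the slopes of the tubes. By Lemma~\ref{lem:shapes}(b), $w/\ell$
is a multiple of $w'/\ell'$, so $s$ is obtained by rounding $s'$ down to a
multiple of $w/\ell$. Consequently, each coordinate of $y-xs'$ varies by less
than $2w\leq2w'$ on $T$. Furthermore, the $x$-range of $T$ is contained in that
of $T'$, as both are dyadic intervals.

Given $T$, there are thus at most $\kappa(\tau')/\kappa(\tau)$ choices for $s'$,
and for each at most $9$ choices for $T'$. Given $T'$, the slope $s$ is
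determined, so the possible tubes $T$ are disjoint. They lie in a set of
$\ell'(5w')^2=25|T'|$ points, so there are at most $25|T'|/|T|$ of them. Hence
the step adds at most $9\kappa(\tau')/\kappa(\tau)$ to $\cp(A)/|A|$ if $A$ has
shape $\tau$, and at most $25$ if $A$ has shape $\tau'$. Its contribution to the
second sum is $\BO(\kappa(\tau'))$.

By~(b), we also have $1\leq w'/w\leq\ell'/\ell\leq4K$. Therefore
$|T'|/|T|\leq(4K)^3$, a step accounts for $\BO(K^3)$ arcs at any hub, and a
shape takes part in $\BO(\log^2K)$ steps.

\emph{Arcs from $T_h^+$ to $U_h^-$.} Both tubes have the same top shape and the
same slope $s_h$. By~(c), the values of $x$ at $u$ and $v$ differ by
$m<18\ell_h$, and those of $y-xs_h$ by $m\|\sigma-s_h\|<18w_h$. So the positions
of the tubes differ by at most $18$ in each coordinate, and each hub has
$\BO(1)$ such arcs. A top shape $\tau$ thus contributes $\BO(\kappa(\tau))$ to
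the second sum.

\emph{Arcs incident to nodes.} As $\ell_1\leq2L$, these involve only constantly
many shapes and slopes, and tubes of constant size. Each hub has $\BO(1)$ such
arcs, and they contribute $\BO(1)$ to the second sum.

Adding up and using $W\geq1$ completes the proof.
\end{IEEEproof}

Sites may protrude from the machine, which we repair by folding space. Let
$\phi:\Z^3\to V$ act on each coordinate by the function of period $2N$ that maps
both $i$ and $-1-i$ to $i$, for $0\leq i<N$. This map fixes $V$ and does not
increase distances.

\subsection{Point-to-Point Communication}
We split each hub $A$ into $k_A:=\lceil\cp(A)/W\rceil$ \emph{ports}. Port
$j\in\{0,\ldots,k_A-1\}$ is responsible for the interval $[j/k_A,(j+1)/k_A)$. It
will be placed at some point $p\in A$ and hosted by the node $\phi(p)$. For each
arc $(A,A')$, we join the ports of $A$ and $A'$ whose intervals $J$ and $J'$
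intersect, by a link whose capacity is that of the arc times the length of
$J\cap J'$. Loops are dropped, and parallel links are merged by adding their
capacities. A message from $u$ to $v$ is routed as follows:
\begin{enumerate}
\item Draw $\zeta\in[0,1)$ uniformly at random.
\item For each hub on the hub route of $(u,v)$, select the node hosting the port
responsible for $\zeta$.
\item Visit these nodes in order, omitting any cycles.
\end{enumerate}
Using the same $\zeta$ at all hubs is what keeps the degrees small.

\begin{theorem}\label{thm:upper}
There is a constant $\Delta_0$ such that the following holds for all
nondecreasing $g\geq1$ and $\Delta_0\leq\Delta\leq n$. Some network of maximum
degree at most $\Delta$ and bandwidth $\BO(I_g(N)+\log_\Delta n)$ serves every
traffic pattern with detour $g$, by oblivious routing with $\BO(\log_\Delta n)$
hops.
\end{theorem}
\begin{IEEEproof}
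We first place the ports. Let each port spread one unit of weight evenly over
the site of its hub. By Lemma~\ref{lem:count}, a point $p$ receives
\begin{equation*}
\sum_{A\ni p}\frac{k_A}{|A|}
\leq\sum_{A\ni p}\Bigl(\frac1{|A|}+\frac{\cp(A)}{W|A|}\Bigr)\leq C
\end{equation*}
for an integer constant $C$. Thus the sites of any $j$ ports together contain at
least $j/C$ points. Hall's theorem, applied with $C$ copies of each point,
yields a placement with at most $C$ ports per point. As $\ell_h\leq N$, all
sites lie in $\{-5N,\ldots,6N-1\}^3$, where each node has $11^3$ preimages under
$\phi$. Hence each node hosts $\BO(1)$ ports.

The traffic on an arc is divided among its links in the same proportions as its
capacity, so no link is overloaded. The detour bound follows from
Lemma~\ref{lem:length}, because neither folding nor omitting cycles lengthens a
route. Routes have at most $2h+1\leq5+2\log_KN$ hops. The links at a port of $A$
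have total capacity $\cp(A)/k_A\leq W$, so the bandwidth is $\BO(W)$.

To bound degrees, let $A$ and $A'$ be adjacent hubs. We have
$\cp(A)\geq\min\{|A|,|A'|\}$ and, by Lemma~\ref{lem:count},
$\cp(A')\in\BO(K^4|A'|)$. The interval of a port of $A$ therefore meets at most
\begin{equation*}
\frac{k_{A'}}{k_A}+2\leq\frac{\cp(A')}{\cp(A)}+3\in\BO(K^7)
\end{equation*}
intervals of ports of $A'$. Each port thus has $\BO(K^{11})$ links. Including
all six groups and the direct links, node degrees are at most $C'K^{11}$ for a
constant $C'$.

Set $\Delta_0:=4^{11}C'$, and let $K$ be the largest power of two with
$C'K^{11}\leq\Delta$. Then $K\geq4$ and $\log K\in\Omega(\log\Delta)$. The
claims follow from the bound on $W$ in Lemma~\ref{lem:shapes} and
$\log_\Delta n\geq1$.
\end{IEEEproof}

The theorem carries over to individual messages and to the delay measure
of~\cite{clex}, which charges $c_h$ per hop and $c_p$ per unit of length.

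\begin{corollary}\label{cor:packets}
In the setting of Theorem~\ref{thm:upper}, let $S\geq\Delta\log n$. The links
can be realized by $\BO(S(I_g(N)+\log_\Delta n))$ channels per node, each
carrying one message at a time, such that the following holds. For any set of
messages of which each node sends and receives at most $S$, with probability at
least $1-1/n$ no message has to wait for a channel. Each message between nodes
at distance $r$ then has delay at most
\begin{equation*}
c_h\cdot\BO(\log_\Delta n)+c_p\cdot(r+g(r)).
\end{equation*}
\end{corollary}
\begin{IEEEproof}
Give link $e$ exactly $\lceil2Sc(e)+C\log n\rceil$ channels, for a sufficiently
large constant $C$. The additive terms amount to $\BO(\Delta\log n)$, and thus
$\BO(S)$, channels per node. Let the messages draw $\zeta$ independently. The
number of messages using $e$ is a sum of independent indicator variables with
expectation at most $Sc(e)$. By Chernoff's bound, it exceeds the number of
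channels with probability at most $n^{-3}$, and there are fewer than $n^2$
links.
\end{IEEEproof}

\section{Performance Estimation}\label{sec:performance}
We now evaluate the bounds for specific delay guarantees and compare them to
CLEX. For large stretch and unrestricted degrees, a separate argument then gives
the optimal bandwidth including its leading constant.

\subsection{Arbitrary Detours (Comparison to CLEX)}
Theorem~\ref{thm:lower}, inequality~\eqref{eq:moore}, and
Theorem~\ref{thm:upper} together solve Problem~\ref{prob:main} up to an absolute
constant factor.

\begin{corollary}\label{cor:main}
For all nondecreasing $g\geq1$ and $\Delta_0\leq\Delta\leq n$,
\begin{equation*}
B(g,\Delta)\in\Theta\bigl(I_g(N)+\log_\Delta n\bigr).
\end{equation*}
\end{corollary}

\begin{table}[htb]
\caption{Optimal bandwidth on the grid with unrestricted degrees}
\label{tab:examples}
\centering
\renewcommand{\arraystretch}{1.2}
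\begin{tabular}{|c|c|c|}
\hline
route length & range & bandwidth\\
\hline
$r+\beta$ & $1\leq\beta\leq N$ & $\Theta(N/\beta)$\\
$r+\sqrt r$ & & $\Theta(\sqrt N)$\\
$(1+\varepsilon)r+1$ & $2/N\leq\varepsilon\leq1$ &
$\Theta(\varepsilon^{-1}\log(\varepsilon N))$\\
$tr$ & $2\leq t\leq N$ & $\Theta(\log N/\log t)$\\
$r+r^2$ & & $\Theta(\log\log N)$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:examples} lists some special cases. At degree $n^{\varepsilon}$,
for a constant $\varepsilon\in(0,1]$ and large $n$, a constant fraction of the
bandwidth can be guaranteed if and only if $I_g(N)\in\BO(1)$. For example, take
\begin{equation*}
g(r)=\max\bigl\{1,\min\{n^{\varepsilon}r,\varepsilon N\}\bigr\}.
\end{equation*}
Starting from $r_1=1$, the iterates first grow by factors of at least
$n^{\varepsilon}$ and then by increments of $\varepsilon N$, so
$I_g(N)\in\BO(1/\varepsilon)$. Both the bandwidth and the number of hops are
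thus $\BO(1/\varepsilon)$. In comparison, the analysis in~\cite{clex} gives
routes of length $\BO(N)$, with constants in the running time that are
exponential in $1/\varepsilon$.\footnote{CLEX has a practical advantage that our
network lacks: it can be wired so that all but constantly many links of each
node stay inside a small clique.} By Theorem~\ref{thm:lower}, we can replace
neither $n^{\varepsilon}$ by $n^{o(1)}$ nor $\varepsilon N$ by $o(N)$ in $g$
without losing the constant fraction.

\subsection{Large Stretch (Exact Bandwidth)}
For $t\geq2$, let $B_t$ be the infimum of the bandwidths of networks on the
grid, of any degree, that serve every traffic pattern with stretch $t$.

\begin{theorem}\label{thm:exact}
Let $k\geq1$ and $M\geq2$ be integers.
\begin{enumerate}
\item[(a)] If $M^2\lceil4M^2t\rceil^{k-1}\leq N$, then
$B_t\geq2k\,\frac{M-1}{M+3}$.
\item[(b)] If $\lfloor t/(7M)\rfloor^k\geq N$, then $B_t\leq2k\,\frac{M}{M-1}$,
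and this bound is achieved by oblivious routing with at most two hops.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Let $Q:=\lceil4M^2t\rceil$. For $j\in\{0,\ldots,k-1\}$ and
$a\in\{1,\ldots,M\}$, consider the shift by $z=(aQ^j,0,0)$. As $aQ^j\leq N/M$,
it has at least $(1-1/M)n$ senders. Its routes use only links of length at most
$tMQ^j$. Give each such link the weight $\min\{1,4|e|/Q^j\}$, plus a bonus of
$1$ if $|\vec e-z|<Q^j/4$. All other links have weight $0$.

Each route has weight at least $2$. To see this, call a link \emph{long} if
$|e|\geq Q^j/4$. Two long links have weight at least $2$, and a route without
long links has weight at least $4$. If there is exactly one long link, either it
receives the bonus, or the other links have total length at least $Q^j/4$ and
hence total weight at least $1$.

Now fix a link $e$, and add its weights over all $kM$ shifts. The open balls of
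radius $Q^j/4$ around the vectors $(aQ^j,0,0)$ are pairwise disjoint, so $e$
receives at most one bonus. Apart from this, for each $a$, the first $j$ with
$|e|\leq tMQ^j$ contributes at most $1$, and all later ones together contribute
at most $\sum_{i\geq1}4tM/Q^i\leq2/M$. The total is at most $M+3$. Consequently,
\begin{equation*}
(M+3)\,n\bar B\geq kM\cdot2(1-1/M)n.
\end{equation*}

(b) Let $q:=\lfloor t/(7M)\rfloor$. For $j\in\{1,\ldots,k\}$, let $C_j(u)$ be
the cube of all $p\in\Z^3$ with $\|p-u\|\leq2Mq^j$. Each pair $(u,v)$ satisfies
$q^{j-1}\leq\|u-v\|<q^j$ for exactly one such $j$. Route it via $\phi(p)$, where
$p$ is uniform in $C_j(u)\cap C_j(v)$. The route has length at most
$4\sqrt3Mq^j\leq tq^{j-1}\leq t|u-v|$. The intersection contains a fraction of
at least $1-3/(4M)\geq1-1/M$ of either cube.

For $a,b\in V$, let $P_j(a,b)$ be the fraction of the points of $C_j(a)$ that
$\phi$ maps to $b$. The preimages of $b$ form its orbit under the group
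generated by the reflections in the faces of $[-1/2,N-1/2]^3$. This group acts
freely on $\Z^3$ and preserves distances in the maximum norm. Thus $P_j(a,b)$ is
proportional to the number of group elements $\pi$ with $\|\pi(b)-a\|\leq2Mq^j$.
Passing from $\pi$ to $\pi^{-1}$ shows that $P_j$ is symmetric, so all its row
and column sums equal $1$.

For a given $j$, any traffic pattern puts a load of at most $P_j(a,b)M/(M-1)$ on
the link $(a,b)$ through first hops, since these all stem from sender $a$.
Likewise, it puts at most $P_j(b,a)M/(M-1)$ on it through second hops. The
capacities $c(a,b):=\frac{2M}{M-1}\sum_jP_j(a,b)$ therefore suffice.
\end{IEEEproof}

Letting first $N$ and then $M$ tend to infinity, we obtain the following.

\begin{corollary}
Let $t=t(N)\geq2$ and $N\to\infty$.
\begin{enumerate}
\item[(a)] If $k\geq1$ is fixed, $t^k/N\to\infty$, and $t^{k-1}/N\to0$, then
$B_t\to2k$. In particular, $B_t\to2\lceil1/\gamma\rceil$ for $t=N^\gamma$, if
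$\gamma>0$ is fixed and $1/\gamma$ is not an integer.
\item[(b)] If $t\to\infty$ and $t\in N^{o(1)}$, then
$B_t\in(2\pm o(1))\log N/\log t$.
\item[(c)] If $t\in o(N)$, then $B_t\geq4-o(1)$.
\end{enumerate}
\end{corollary}

\section{Conclusion}
We determined, up to a constant factor, how much bandwidth a fixed network on a
three-dimensional grid needs in order to carry arbitrary point-to-point traffic
on physically short routes. The answer covers every nondecreasing detour bound
$g\geq1$ and every degree bound above a sufficiently large constant. The route
lengths of CLEX can be improved, but any architecture on this grid that
guarantees a constant fraction of its bandwidth must accept polynomial stretch
for some messages, and detours proportional to the size of the machine for some
messages. Our bounds do not apply to networks that move capacity between links
once the traffic is known, so they give a reason to consider such networks when
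propagation delays matter. The leading constant for small detours remains open,
as does the question whether the optimal tradeoff can be approached at realistic
system sizes.

\end{document}
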